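# On the Gain of Minimizing Regret in Receding Horizon: A Counterexample and Two Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Furieri, Dörfler, Lygeros, and Ferrari-Trecate control a constrained linear system by solving, at every step, a finite horizon regret minimization problem at a performance level $\gamma$, with terminal ingredients from an $\mathcal H_\infty$ controller of level at most $\gamma$. Their main theorem, in its arXiv version, states that from any feasible initial state the closed loop is safe and its gain from disturbance energy to infinite horizon dynamic regret is at most $\gamma$. We show that this gain bound is false, using a scalar example with horizon two. We then give elementary, self-contained proofs of two corrected statements under the original hypotheses. First, the unmodified scheme is recursively feasible, safe, and $\ell_2$-stable, so its regret gain is finite, although it may exceed $\gamma$. Second, if the clairvoyant benchmark of each planning problem starts at the initial time instead of the current time, the gain bound $\gamma$ holds from the same initial states.

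## I. Introduction

Dynamic regret compares a causal controller with one that knows all disturbances in advance. For unconstrained linear systems with quadratic costs, controllers that optimize this comparison were derived in [2], [3]. Over a finite horizon, state and input constraints can be included through semidefinite programming [4], [5].

To reach an infinite horizon, Martin et al. [1] solve such a program repeatedly, following model predictive control (MPC) [6] and, most closely, the constrained $\mathcal H_\infty$ scheme of [7]. Their main result [1, Th. 2] asserts that the closed loop is safe and inherits the level $\gamma$ of the planning problem. The proof uses a closed form for the clairvoyant cost, matrix inequalities between horizons, block identities from [7], and a dissipation inequality attributed to standard MPC arguments. Throughout, we refer to the arXiv version of [1]; we have not compared it with the journal version.

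*Contributions:* Our aim was a simpler proof of [1, Th. 2] at full strength. No such proof exists, because the dissipation inequality and the stated gain bound are both false. Under the hypotheses of that theorem (fixed $\gamma$, replanning at every step, $\mathcal H_\infty$ terminal ingredients, and a feasible initial state), we prove the following.

- Recursive feasibility and safety hold as claimed (Theorem 1). One pointwise inequality replaces the matrix computations.
- The regret gain is finite (Theorem 2), but it can exceed $\gamma$ (Proposition 1). Proving finiteness takes about a page, which is more than the invalid step it replaces.
- The gain $\gamma$ and the additive constant claimed in [1] are achieved by a modified scheme whose benchmark starts at time zero (Theorem 3). This proof takes a few lines.

Several ingredients are borrowed. Shifting a plan and appending the terminal controller is the usual MPC construction [6], [7]. Affine disturbance feedback is treated in [8], and proving stability through vanishing corrections to a stabilizing feedback is the approach of [9]. The role of memory in regret-optimal control appears in [2], [3] and, for finite-state systems, in [10]; the authors of [1] suggest adding it to their scheme. Memory also serves to preserve a gain bound in moving horizon $\mathcal H_\infty$ control [11], and non-increasing regret potentials are common in online learning [12]. Our proofs invoke no result from these works.

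*Organization:* Section II gives the setting, and Section III describes the planning problem. Section IV states the closed-loop guarantees, Section V presents the counterexample, and Section VI concludes. The remaining proofs are in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm of a vector or of a possibly infinite sequence, and $w_{i:j}=(w_i,\dots,w_j)$. For $\mathbf v=(v_0,\dots,v_{T-1})$, we let $w\triangleright\mathbf v=(w,v_0,\dots,v_{T-2})$. The letter $C$ denotes a positive constant that may change from line to line and depends only on the data $A,B,Q,R,P,\gamma_f,\gamma,T,\mathcal W$ introduced below.

## II. Problem Statement and Preliminaries

The system and its stage cost are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \ell(x,u)=x^\top Qx+u^\top Ru,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Q\succeq0$, and $R\succ0$. Disturbances lie in a compact convex set $\mathcal W$. Safety means that $(x_t,u_t)\in\mathcal Z$ for all $t$. The set $\mathcal Z$ and the terminal set $\mathcal Z_f$ are closed and convex, and all three sets have the origin as an interior point.

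We use Assumptions 2 and 3 of [1]. Their Assumption 1, on stabilizability and observability, is not needed separately.

**Assumption 1.** *The terminal cost is $V_f(x)=x^\top Px$, where $0\prec P\prec\gamma_f^2I$ and, with $\bar P=P+P(\gamma_f^2I-P)^{-1}P$,*

$$P=Q+A^\top\bar PA-A^\top\bar PB(R+B^\top\bar PB)^{-1}B^\top\bar PA.\tag{2}$$

Let $K_f=-(R+B^\top\bar PB)^{-1}B^\top\bar PA$ and $A_f=A+BK_f$. In [1], the last $\bar P$ in $K_f$ is printed as $P$. We treat this as a misprint, since the proofs there require the $\mathcal H_\infty$ saddle point gain given here. Our counterexample is valid under either reading.

**Assumption 2.** *If $x\in\mathcal Z_f$ and $w\in\mathcal W$, then $(x,K_fx)\in\mathcal Z$ and $A_fx+w\in\mathcal Z_f$.*

Both assumptions are in force throughout, and we fix a horizon $T\ge1$ and a level $\gamma\ge\gamma_f$.

Equation (2) can be written as $P=Q+K_f^\top RK_f+A_f^\top\bar PA_f$. Completing the square gives $\max_{w\in\mathbb R^n}\{V_f(z+w)-\gamma_f^2|w|^2\}=z^\top\bar Pz$. Hence

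$$\ell(x,K_fx)-\gamma^2|w|^2+V_f(A_fx+w)\le V_f(x)\qquad\forall x,w\in\mathbb R^n.\tag{3}$$

Moreover, $\bar P\succeq(1+\delta)P$ for some $\delta>0$. Thus $A_f^\top PA_f\preceq P/(1+\delta)$, and $A_f$ is Schur stable.

### A. Policy Parametrization

A *policy* is an affine map $\pi=(\pi_0,\dots,\pi_{T-1}):\mathbb R^{nT}\to\mathbb R^{mT}$ such that $\pi_k(\mathbf v)$ depends only on $v_{0:k-1}$. In particular, $\pi_0$ is a constant. From the state $x$, a policy generates the prediction

$$\hat x_0=x,\qquad \hat u_k=K_f\hat x_k+\pi_k(\mathbf v),\qquad \hat x_{k+1}=A\hat x_k+B\hat u_k+v_k.\tag{4}$$

It is *admissible* at $x$ if, for all $\mathbf v\in\mathcal W^T$, we have $(\hat x_k,\hat u_k)\in\mathcal Z$ for $k<T$ and $\hat x_T\in\mathcal Z_f$. Policies form a finite-dimensional vector space, with the norm $\|\pi\|=\max_{\mathbf v\in\mathcal W^T}|\pi(\mathbf v)|$.

### B. The Clairvoyant Benchmark

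For $N\le\infty$, let $c_N(x_0,w_{0:N-1})$ be the infimum of $\sum_{t<N}\ell(x_t,u_t)$ over all input sequences, subject only to (1). For finite $N$, this is a quadratic form, because it is the partial minimum of a quadratic form that is positive definite in the inputs. We need two inequalities:

$$c_N(x_0,w_{0:N-1})\le c_{N+1}(x_0,w_{0:N})\le c_\infty(x_0,\mathbf w),\tag{5}$$

$$c_T(x,w\triangleright\mathbf v)\le\ell(x,u)+c_T(Ax+Bu+w,\mathbf v).\tag{6}$$

The first holds because $\ell\ge0$. For the second, apply $u$, continue optimally for $T$ steps, and discard the last stage. Similar comparisons underlie [1, Lem. 2].

A controller has *regret gain at most $\bar\gamma$* from $x_0$ if there is a finite $\bar\beta$ such that every sequence $\mathbf w$ with values in $\mathcal W$ satisfies

$$\sum_{t\ge0}\ell(x_t,u_t)\le c_\infty(x_0,\mathbf w)+\bar\gamma^2|\mathbf w|^2+\bar\beta.\tag{7}$$

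## III. Regret Minimization over a Finite Horizon

Along the prediction (4), define

$$H(x,\pi,\mathbf v)=\sum_{k<T}\ell(\hat x_k,\hat u_k)+V_f(\hat x_T)-\gamma^2|\mathbf v|^2,\qquad F(x,\pi,\mathbf v)=H(x,\pi,\mathbf v)-c_T(x,\mathbf v).\tag{8}$$

Let $\Pi(x)$ be the set of policies that are admissible at $x$ and make $F(x,\pi,\cdot)$ concave on $\mathbb R^{nT}$. The latter requirement is the matrix inequality [1, (17)]. On $\mathcal X=\{x:\Pi(x)\ne\emptyset\}$, the planning problem is

$$V(x)=\min_{\pi\in\Pi(x)}F^\star(x,\pi),\qquad F^\star(x,\pi)=\max_{\mathbf v\in\mathcal W^T}F(x,\pi,\mathbf v).\tag{9}$$

The next lemma, proved in Appendix A, bounds the distance between an optimal and a nearly optimal policy.

**Lemma 1.** *For $x\in\mathcal X$, the minimum in (9) is attained and $V(x)\ge0$. If $\pi^\star$ is a minimizer, $\pi\in\Pi(x)$, and $\varepsilon=F^\star(x,\pi)-V(x)$, then*

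$$|\pi_0^\star|^2\le C\big(|x|^2+V(x)\big),\tag{10a}$$

$$|\pi_0-\pi_0^\star|^2\le C\varepsilon,\tag{10b}$$

$$\|\pi-\pi^\star\|^2\le C(1+\varepsilon).\tag{10c}$$

By (10b), the receding horizon law $\mu(x)=K_fx+\pi_0^\star$ does not depend on the choice of minimizer.

We verify concavity through a *domination rule*: a polynomial of degree at most two is concave if it is bounded above, on the whole space, by a concave polynomial of degree at most two. To see this, evaluate the inequality at $s\mathbf v$, divide by $s^2$, and let $s\to\infty$.

For instance, the zero policy is admissible at any $x\in\mathcal Z_f$, and summing (3) gives $F(x,0,\mathbf v)\le V_f(x)$ for all $\mathbf v$. Therefore $\mathcal Z_f\subseteq\mathcal X$, and $V\le V_f$ on $\mathcal Z_f$.

*Agreement with [1]:* The policies there have the form $\hat u_k=\sum_{j\le k}K_{k,j}\hat x_j$. Since $v_j=\hat x_{j+1}-A\hat x_j-B\hat u_j$, these are exactly the policies for which $\hat u_k-K_f\hat x_k$ is linear in $(x,v_{0:k-1})$. At a fixed $x\ne0$, the term in $x$ supplies an arbitrary offset, so the two classes coincide. At $x=0$, the zero policy belongs to both classes and is optimal, with value zero.

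Thus $\mathcal X$, $V$, and $\mu$ are the objects $\mathcal X_T^\gamma$, $V_T^\star(\cdot,\gamma)$, and $\mu_T(\cdot,\gamma)$ of [1]. The hypothesis $\gamma\ge\gamma_T^\star(x_0)$ used there means $x_0\in\mathcal X$.

## IV. Guarantees in Receding Horizon

In this notation, [1, Th. 2] claims that $\mu$ is safe and satisfies (7) with $\bar\gamma=\gamma$ for every $x_0\in\mathcal X$. Its proof arrives at $\bar\beta=V(x_0)$. We first establish safety, and then give two corrected forms of the gain bound.

### A. Recursive Feasibility

Define the shift of a policy after the disturbance $w$ by

$$(S_w\pi)_k(\mathbf v)=\pi_{k+1}(w\triangleright\mathbf v)\quad(k<T-1),\qquad (S_w\pi)_{T-1}=0.$$

The map $S_w$ is linear, and $\|S_w\pi\|\le\|\pi\|$ for $w\in\mathcal W$. Any composition of $T$ shifts is zero.

**Lemma 2.** *Let $\pi$ be admissible at $x$, let $w\in\mathcal W$, and set $u=K_fx+\pi_0$ and $x^+=Ax+Bu+w$. Then $S_w\pi$ is admissible at $x^+$, and*

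$$\ell(x,u)-\gamma^2|w|^2+H(x^+,S_w\pi,\mathbf v)\le H(x,\pi,w\triangleright\mathbf v)\qquad\forall\mathbf v\in\mathbb R^{nT}.\tag{11}$$

*If moreover $\pi\in\Pi(x)$, then $S_w\pi\in\Pi(x^+)$ and*

$$F^\star(x^+,S_w\pi)\le F^\star(x,\pi)+\gamma^2|w|^2.\tag{12}$$

*Proof.* The prediction for $(x^+,S_w\pi,\mathbf v)$ is obtained from that for $(x,\pi,w\triangleright\mathbf v)$ by deleting the first stage and appending a stage with input $K_f\hat x_T$ and disturbance $v_{T-1}$. Assumption 2 gives admissibility, and (3) gives (11). Combining (11) with (6) yields

$$F(x^+,S_w\pi,\mathbf v)\le F(x,\pi,w\triangleright\mathbf v)+\gamma^2|w|^2\qquad\forall\mathbf v\in\mathbb R^{nT}.$$

If $\pi\in\Pi(x)$, the right side is concave in $\mathbf v$, so the left side is concave by the domination rule. Maximizing over $\mathcal W^T$ gives (12). ∎

Applying Lemma 2 to an optimal policy at each step proves [1, Th. 1] and the safety claim of [1, Th. 2].

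**Theorem 1.** *Under Assumptions 1–2, let $\gamma\ge\gamma_f$ and $x_0\in\mathcal X$. For any disturbances in $\mathcal W$, the law $u_t=\mu(x_t)$ ensures $x_t\in\mathcal X$ and $(x_t,u_t)\in\mathcal Z$ for all $t\ge0$.*

### B. Finite Regret Gain of the Original Scheme

The stage cost is absent from (12), because it was spent in (6) to restart the benchmark. Summing (12) therefore does not bound the control cost. It does bound the total suboptimality of the shifted plans. By Lemma 1, replanning then changes the inputs little, and after $T$ shifts every plan reduces to the stabilizing feedback $K_f$. Appendix B makes this argument precise.

**Theorem 2.** *Under Assumptions 1–2, let $\gamma\ge\gamma_f$ and $x_0\in\mathcal X$. For any disturbances in $\mathcal W$, the law $u_t=\mu(x_t)$ satisfies*

$$\sum_{t\ge0}\big(|x_t|^2+|u_t|^2\big)\le C\big(|x_0|^2+V(x_0)+|\mathbf w|^2\big).\tag{13}$$

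*In particular, (7) holds with $\bar\gamma^2=C$ and $\bar\beta=C(|x_0|^2+V(x_0))$.*

This confirms, for replanning at every step, the qualitative claim [1, (22)] that some finite $\bar\gamma$ and $\bar\beta$ exist. It also recovers the stability claims of [1, Cor. 2], without requiring $Q\succ0$.

**Corollary 1.** *Under Assumptions 1–2 and $\gamma\ge\gamma_f$, the law $\mu$ has finite $\ell_2$ gain from disturbances to states and inputs when $x_0=0$. If $\mathbf w=0$, the origin is locally exponentially stable and attracts all of $\mathcal X$.*

*Proof.* The gain and attraction statements follow from (13) and $V(0)=0$. Let $\mathbf w=0$. Since $V\le V_f$ on $\mathcal Z_f$, (13) shows that trajectories starting near the origin remain in $\mathcal Z_f$. Applying (13) from time $t$, the tails $\tau_t=\sum_{k\ge t}|x_k|^2$ satisfy $\tau_t\le C|x_t|^2=C(\tau_t-\tau_{t+1})$ for a fixed $C>1$. Hence $|x_t|^2\le C(1-1/C)^t|x_0|^2$. ∎

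### C. Recovering the Gain $\gamma$ with an Anchored Benchmark

The loss in (6) disappears if the benchmark is never restarted. At time $t$, the past disturbances are known from (1), so the controller can form

$$G_t(\pi,\mathbf v)=\sum_{k<t}\big(\ell(x_k,u_k)-\gamma^2|w_k|^2\big)+H(x_t,\pi,\mathbf v)-c_{t+T}\big(x_0,(w_{0:t-1},\mathbf v)\big).\tag{14}$$

The *anchored scheme* minimizes $\max_{\mathbf v\in\mathcal W^T}G_t(\pi,\mathbf v)$ over the policies that are admissible at $x_t$ and make $G_t(\pi,\cdot)$ concave. It applies $u_t=K_fx_t+\pi_0^{(t)}$, where $\pi^{(t)}$ is a minimizer. At $t=0$, this is problem (9).

For every $t$, $G_t$ differs from $F(x_t,\cdot,\cdot)$ by a quadratic polynomial in $\mathbf v$ alone. As in Appendix A, the feasible set is closed and convex and the objective is convex and coercive, so a minimizer exists whenever the problem is feasible.

**Theorem 3.** *Under Assumptions 1–2, let $\gamma\ge\gamma_f$ and $x_0\in\mathcal X$. For any disturbances in $\mathcal W$, the anchored scheme is feasible and safe at all times, and*

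$$\sum_{t\ge0}\ell(x_t,u_t)\le c_\infty(x_0,\mathbf w)+\gamma^2|\mathbf w|^2+V(x_0).\tag{15}$$

*Proof.* Suppose the problem is feasible at time $t$. By Lemma 2, $S_{w_t}\pi^{(t)}$ is admissible at $x_{t+1}$. By (11) and (5),

$$G_{t+1}(S_{w_t}\pi^{(t)},\mathbf v)\le G_t(\pi^{(t)},w_t\triangleright\mathbf v)\qquad\forall\mathbf v\in\mathbb R^{nT}.$$

The domination rule shows that this policy is feasible at time $t+1$, and the same inequality shows that the optimal value does not increase. By induction, the scheme is feasible and safe, and its optimal value is at most $V(x_0)$. Evaluating $G_t(\pi^{(t)},\cdot)$ at $\mathbf v=w_{t:t+T-1}$ and dropping the non-negative predicted costs gives

$$\sum_{k<t}\ell(x_k,u_k)\le c_{t+T}(x_0,w_{0:t+T-1})+\gamma^2|w_{0:t+T-1}|^2+V(x_0).$$

Now use (5) and let $t\to\infty$. ∎

The anchored scheme needs only memory of fixed dimension. The first sum in (14) does not affect the minimizer. The benchmark equals $\min_z\{\alpha_t(z)+c_T(z,\mathbf v)\}$, where $\alpha_0$ is zero at $x_0$ and infinite elsewhere, and

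$$\alpha_{t+1}(z)=\min_{y,u}\{\alpha_t(y)+\ell(y,u):Ay+Bu+w_t=z\}.$$

Each $\alpha_t$ is a convex quadratic function on an affine subspace of $\mathbb R^n$, and is infinite outside it. This is the arrival cost construction of moving horizon estimation [13].

## V. A Numerical Counterexample

We now show that Theorem 2 cannot be strengthened to $\bar\gamma=\gamma$. Take $n=m=1$, $T=2$, and

$$A=B=R=1,\qquad Q=\tfrac{201}{100},\qquad P=3,\qquad \gamma^2=\gamma_f^2=\tfrac{99}{32},\tag{16}$$

with $\mathcal W=[-1,1]$, $\mathcal Z=[-40,40]^2$, $\mathcal Z_f=[-40,40]$, and $x_0=0$.

Here $\bar P=99$, so (2) reads $3=\frac{201}{100}+\frac{99}{100}$. Assumption 2 holds for $K_f=-0.99$, and also for the gain $-0.03$ given by the formula printed in [1]. The system is controllable and observable, and $x_0\in\mathcal Z_f\subseteq\mathcal X$. All hypotheses of [1, Th. 2] are therefore satisfied.

**Proposition 1.** *For these data, $\mu(x)=-\frac{903}{1172}x$ on $[-2,2]$. If $\bar\gamma^2\le3.38$, the law $\mu$ satisfies (7) for no finite $\bar\beta$, even among finitely supported disturbances. In particular, (7) fails for $\bar\gamma^2=\gamma^2=3.09375$.*

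The proof in Appendix C uses exact arithmetic. The example also locates the error in [1, App. G], which asserts that

$$V(x_{t+1})-V(x_t)\le\gamma^2|w_t|^2-\ell(x_t,u_t)+\ell(x_t^c,u_t^c),\tag{17}$$

where $(x^c,u^c)$ is the infinite horizon clairvoyant trajectory. The standard MPC argument invoked there requires the planning objective to be a sum of the stage costs appearing in the inequality. The benchmark in $V$ instead restarts from the controller's current state, and does not follow $(x^c,u^c)$. Summing (17) would give (7) with $\bar\gamma=\gamma$, so (17) is false in this example.

## VI. Conclusion

With $\mathcal H_\infty$ terminal ingredients and a feasible initial state, the scheme of [1] is safe and has finite regret gain, but that gain can exceed the planning level. Anchoring the benchmark at the initial time restores the claimed bound and reduces its proof to the monotonicity of an optimal value. We have not optimized the constant in Theorem 2, and a sharp gain bound for the unmodified scheme remains to be found.

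## Appendix

### A. Proof of Lemma 1

The function $F$ is a quadratic form in $(x,p,\mathbf v)$, where $p=\pi(\mathbf v)$. For $x=0$ and $\mathbf v=0$, it is at least $\sum_k\hat u_k^\top R\hat u_k$. If this sum vanishes, all predicted inputs and states vanish, and so does $p$. This restriction of $F$ is therefore at least $\kappa|p|^2$ for some $\kappa>0$. Young's inequality on the cross terms gives

$$F(x,\pi,\mathbf v)\ge\tfrac\kappa2|\pi(\mathbf v)|^2-C\big(|x|^2+|\mathbf v|^2\big).\tag{18}$$

Let $\pi^{\rm lin}=\pi-\pi(0)$. The second-degree part of $F(x,\pi,\cdot)$ is $F(0,\pi^{\rm lin},\cdot)$, so concavity means

$$F(0,\pi^{\rm lin},\mathbf v)\le0\qquad\forall\mathbf v\in\mathbb R^{nT}.\tag{19}$$

Both (19) and admissibility are closed convex conditions on $\pi$. The function $F^\star(x,\cdot)$ is continuous and convex, and it is coercive by (18). Hence it attains its minimum on $\Pi(x)$. The definition of $c_T$ gives $0\le F(x,\pi^\star,0)\le V(x)$. Together with (18) at $\mathbf v=0$, this proves (10a).

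Next, let $\bar\pi=(\pi+\pi^\star)/2\in\Pi(x)$, and let $\bar{\mathbf v}$ maximize $F(x,\bar\pi,\cdot)$ over $\mathcal W^T$. Strong convexity in $p$ yields

$$V(x)\le F(x,\bar\pi,\bar{\mathbf v})\le V(x)+\tfrac\varepsilon2-\tfrac\kappa4|\pi(\bar{\mathbf v})-\pi^\star(\bar{\mathbf v})|^2.$$

Thus $|\pi(\bar{\mathbf v})-\pi^\star(\bar{\mathbf v})|^2\le2\varepsilon/\kappa$, and taking the first component gives (10b).

Finally, (18) and (19) give $|\pi^{\rm lin}(\mathbf v)|\le C|\mathbf v|$, and likewise for $\pi^\star$. Since $\mathcal W$ is bounded, any two values of $\pi-\pi^\star$ on $\mathcal W^T$ differ by at most $C$. This proves (10c). ∎

### B. Proof of Theorem 2

We may assume $|\mathbf w|<\infty$. Let $\pi^{(t)}$ be optimal for (9) at $x_t$, so that

$$x_{t+1}=A_fx_t+B\pi_0^{(t)}+w_t,\qquad u_t=K_fx_t+\pi_0^{(t)}.\tag{20}$$

Set $M=|x_0|^2+V(x_0)+|\mathbf w|^2$. Because $A_f$ is Schur stable, it suffices to show that $\sum_t|\pi_0^{(t)}|^2\le CM$.

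Define $d_t=V(x_t)+\gamma^2|w_t|^2-V(x_{t+1})$. By Lemma 2,

$$0\le F^\star(x_{t+1},S_{w_t}\pi^{(t)})-V(x_{t+1})\le d_t.\tag{21}$$

Since $V\ge0$, telescoping gives $\sum_td_t\le CM$ and $V(x_t)\le CM$. Using (10a) and (20) for $T$ steps, we get $|\pi_0^{(t)}|^2\le CM$ for $t<T$. The theorem then follows by summing over $t\ge0$ the estimate

$$|\pi_0^{(t+T)}|^2\le C\sum_{k=t}^{t+T-1}\big(d_k+|w_k|^2\big).\tag{22}$$

By time invariance, we need only prove (22) for $t=0$. Write $E=\sum_{k<T}(d_k+|w_k|^2)$, and let $\mathcal W$ contain the closed ball of radius $r>0$ about the origin.

*Small $E$.* We carry the initial plan along the actual trajectory, treating each input mismatch as part of the disturbance. Set $\sigma^{(0)}=\pi^{(0)}$ and, for $k<T$,

$$\omega_k=w_k+B\big(\pi_0^{(k)}-\sigma_0^{(k)}\big),\qquad \sigma^{(k+1)}=S_{\omega_k}\sigma^{(k)}.$$

Then $x_{k+1}=A_fx_k+B\sigma_0^{(k)}+\omega_k$ and $\sigma^{(T)}=0$. Let $s_k=E+\sum_{j<k}|\omega_j|^2$.

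Suppose that $k\le T$ and $\omega_0,\dots,\omega_{k-1}\in\mathcal W$. Applying Lemma 2 $k$ times gives $\sigma^{(k)}\in\Pi(x_k)$ and

$$F^\star(x_k,\sigma^{(k)})-V(x_k)\le V(x_0)-V(x_k)+\gamma^2\sum_{j<k}|\omega_j|^2\le Cs_k,$$

where we used $V(x_0)-V(x_k)\le\sum_{j<k}d_j\le E$. By (10b),

$$|\pi_0^{(k)}-\sigma_0^{(k)}|^2\le Cs_k.\tag{23}$$

If $k<T$, then (23) and $|w_k|^2\le E$ imply $s_{k+1}=s_k+|\omega_k|^2\le Ls_k$, for a fixed $L\ge1$ that depends only on the data.

Now assume $L^TE\le r^2$. By induction on $k<T$, we have $|\omega_k|^2\le s_{k+1}\le L^{k+1}E\le r^2$, so each $\omega_k$ does lie in $\mathcal W$. Taking $k=T$ in (23) gives $|\pi_0^{(T)}|^2\le CL^TE$, which is (22).

*Large $E$.* Assume instead $L^TE>r^2$. By (21) and (10c),

$$\|\pi^{(k+1)}-S_{w_k}\pi^{(k)}\|^2\le C(1+d_k)\le C(1+E)\qquad(k<T).$$

The shifts $S_{w_k}$ are linear and non-expansive, and the composition of $T$ of them is zero. The triangle inequality therefore gives

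$$|\pi_0^{(T)}|\le\|\pi^{(T)}\|\le\sum_{k<T}\|\pi^{(k+1)}-S_{w_k}\pi^{(k)}\|\le C\sqrt{1+E}.$$

Since $1<L^TE/r^2$, we again obtain (22). This proves (13). The bound (7) follows from $\ell(x,u)\le C(|x|^2+|u|^2)$ and $c_\infty\ge0$. ∎

### C. Proof of Proposition 1

Fix $|x|\le2$. The benchmark is

$$c_2(x,\mathbf v)=Qx^2+\min_u\{u^2+Q(x+u+v_0)^2\}=Qx^2+\tfrac{201}{301}(x+v_0)^2.$$

In terms of the predicted inputs, $F$ therefore equals

$$f(\hat{\mathbf u},\mathbf v)=\hat u_0^2+Q\hat x_1^2+\hat u_1^2+3\hat x_2^2-\tfrac{201}{301}(x+v_0)^2-\tfrac{99}{32}(v_0^2+v_1^2),$$

where $\hat x_1=x+\hat u_0+v_0$ and $\hat x_2=\hat x_1+\hat u_1+v_1$. Put $y=\frac{301}{293}x$ and

$$\hat{\mathbf u}^\star=\big(-\tfrac34y,\,-\tfrac{99}{400}y\big),\qquad \mathbf v^\star=\big(\tfrac8{301}y,\,\tfrac{32}{400}y\big)\in\mathcal W^2.$$

At this point, $x+v_0=y$, $\hat x_1=\frac14y$, and $\hat x_2=\frac{33}{400}y$. All four partial derivatives vanish:

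$$\begin{aligned}
\tfrac12\partial_{\hat u_0}f&=\big(-\tfrac{300}{400}+\tfrac{201}{400}+\tfrac{99}{400}\big)y=0, &\qquad \tfrac12\partial_{\hat u_1}f&=\big(-\tfrac{99}{400}+\tfrac{99}{400}\big)y=0,\\
\tfrac12\partial_{v_0}f&=\big(\tfrac34-\tfrac{201}{301}-\tfrac{99}{1204}\big)y=0, &\qquad \tfrac12\partial_{v_1}f&=\big(\tfrac{99}{400}-\tfrac{99}{32}\cdot\tfrac{32}{400}\big)y=0.
\end{aligned}$$

Consider the policy $\hat u_0=-\frac34y$, $\hat u_1=-\frac{99}{100}\hat x_1$. It is admissible, since all its predicted states and inputs lie in $[-2,2]$ for $\mathbf v\in\mathcal W^2$. By (3), its objective is bounded above by $\hat u_0^2+3\hat x_1^2-\frac{99}{32}v_0^2$, which is concave in $\mathbf v$. The domination rule places the policy in $\Pi(x)$.

This policy produces $\hat{\mathbf u}^\star$ at $\mathbf v^\star$. By the chain rule, $\mathbf v^\star$ is a stationary point of its concave objective, so its worst-case value is $f(\hat{\mathbf u}^\star,\mathbf v^\star)$. On the other hand, $f(\cdot,\mathbf v^\star)$ is strictly convex with minimizer $\hat{\mathbf u}^\star$. Any policy with a different first input thus has a larger value at $\mathbf v^\star$. We conclude that $\mu(x)=-\frac34y=-gx$, where $g=\frac{903}{1172}$.

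Now let $w_t=1$ for $t<N$ and $w_t=0$ afterwards, so that $|\mathbf w|^2=N$. From $x_0=0$, the closed-loop state is

$$x_t=\frac{1-(1-g)^t}{g}\in[0,2]\qquad(t\le N).$$

The stage cost $(Q+g^2)x_t^2$ approaches $Q/g^2+1$ geometrically. The total cost is therefore at least $N(Q/g^2+1)-C$. The clairvoyant input $u_t=-w_t$ keeps the state at zero, so $c_\infty(0,\mathbf w)\le N$. Consequently,

$$\sum_{t\ge0}\ell(x_t,u_t)-c_\infty(0,\mathbf w)-\bar\gamma^2|\mathbf w|^2\ge N\Big(\frac Q{g^2}-\bar\gamma^2\Big)-C.$$

Since $Q/g^2=\frac{201}{100}\big(\frac{1172}{903}\big)^2>3.385$, the right side tends to infinity with $N$ whenever $\bar\gamma^2\le3.38$. ∎
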